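# The Price of Corralling without Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each of $M$ bandit algorithms has expected regret $\sqrt T$ against an oblivious adversary on its own problem. How well can one algorithm do on the union of these problems? The Corral master achieves $\tilde O(\sqrt{MT})$ when the base algorithms are *stable*. We settle the question with no such assumption: the optimal rate is $\tilde\Theta(\sqrt{MT}+M^{1/5}T^{3/5})$.

The upper bound is attained by a black-box master. The lower bound holds for every algorithm, including those that know the problems completely. In particular, adding one arm of constant loss can raise the minimax regret of a problem from $O(\sqrt T)$ to $\tilde\Theta(T^{3/5})$. We obtain matching bounds for every base regret exponent in $[1/2,1)$.

We also settle the question for two other standard guarantees. For Bayesian regret the optimal rate is $\Theta(M^{1/3}T^{2/3})$. For regret in hindsight against an adaptive adversary it is linear.

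## 1 Introduction

We ask whether low regret under bandit feedback is preserved when problems are combined.

Consider an operator who holds several learning algorithms, each with its own decisions and its own assumptions about the losses. Each comes with the most common guarantee in the subject: on every fixed sequence of $n$ rounds that meets its assumptions, its expected regret is at most $\sqrt n$. The operator wants a master that competes with the decisions of every base algorithm whose assumptions turn out to hold.

With full information, exponential weights solves this problem. With bandit feedback, a base algorithm learns only when it is followed, and following a poor one is expensive. Forced exploration gives regret of order $T^{2/3}$ (Maillard and Munos, 2011).

Agarwal, Luo, Neyshabur and Schapire (2017) formulated the ideal goal of losing only a factor $\mathrm{poly}(M)$. They reached it for base algorithms that are stable under importance weighting. They also showed that a guarantee on a single environment is not enough. Their example concerns two fragile algorithms on an easy problem, so it leaves open what can be done with ordinary worst-case guarantees.

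Later work suggests that stability might be a technicality.

- In stochastic environments, other masters avoid it (Pacchiano et al., 2020; Cutkosky et al., 2020; Arora et al., 2021).
- In adversarial environments, Corral was refined by Foster et al. (2020), Luo et al. (2022) and Dann et al. (2023).
- Closest to this paper, Jin et al. (2023) give a black-box reduction that makes an algorithm stable. It requires the regret bound to hold at arbitrary stopping times.

Known lower bounds concern unequal or unknown rates, or rates below $\sqrt T$ (Pacchiano et al., 2020; Marinov and Zimmert, 2021). To our knowledge, the best rate for combining two arbitrary $\sqrt T$ algorithms was only known to lie between $\sqrt T$ and $T^{2/3}$. We show that it is neither.

**Theorem 1 (informal).** *Any $M$ bandit algorithms with expected regret $\sqrt T$ against oblivious adversaries can be combined with regret $\tilde O(\sqrt{MT}+M^{1/5}T^{3/5})$. In general, no algorithm for the union of their problems does better, up to logarithmic factors.*

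The answer depends on the form of the guarantee. In each row below, the base algorithms have regret $\sqrt T$, and the master is judged by the same notion of regret.

| Guarantee | Optimal rate for the union | Source |
|---|---|---|
| Pseudo-regret, stable with exponent $1/2$ | $\tilde\Theta(\sqrt{MT})$ | Agarwal et al. (2017) |
| Expected regret, oblivious adversary | $\tilde\Theta(\sqrt{MT}+M^{1/5}T^{3/5})$ | Theorems 2 and 3 |
| Bayesian regret | $\Theta(M^{1/3}T^{2/3})$ | Theorem 5 |
| Regret in hindsight, adaptive adversary | $\Theta(T)$ | Theorem 6 |

Our master is a cascade of layers, each of which removes a small fraction of the regret left by the preceding ones, in the spirit of boosting (Schapire, 1990). Its random choice of scales and budgets is related to the schedules of Wei and Luo (2021) and the randomized learning rates of Zhang (2026). The use of negative regret against an oblivious adversary is central to Qian and Wei (2026) and Zhang (2026), who study switching regret. Our lower bounds use decisions whose losses reveal hidden parameters, a familiar device in structured bandits (Amin et al., 2011).

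## 2 Formal Setup

We use the protocol of Agarwal et al. (2017). A *round* is a pair $z=(x,f)$ of side information $x$ and a loss function $f:\Theta\to[0,1]$. At time $t$ the learner sees $x_t$, picks $\theta_t$, and observes only $f_t(\theta_t)$. Until Section 5, the sequence of rounds is fixed in advance. The regret to a decision $\theta$ is

$$\mathbb E\Big[\sum_t f_t(\theta_t)-f_t(\theta)\Big].$$

A *problem* $(\mathcal Z,\Theta_0)$ consists of a set of rounds and a set of decisions. An algorithm for it plays in $\Theta_0$. Its regret at horizon $n$ is the supremum over all sequences in $\mathcal Z^n$ and all $\theta\in\Theta_0$.

We consider regret bounds of the form

$$R(n)=\kappa^\alpha n^{1-\alpha},\qquad \kappa\ge1,\quad 0<\alpha\le\tfrac12 .$$

Note that $R(n)\ge\sqrt n$. Moreover, if $a=\kappa\epsilon^{-1/\alpha}$, then

$$R(n)=\epsilon\, a^\alpha n^{1-\alpha}\ \ge\ \epsilon\min\{n,\sqrt{an}\}\ \ge\ \epsilon\min\{n,a\}. \tag{1}$$

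We are given base algorithms $\mathcal B_1,\dots,\mathcal B_M$ with decision sets $\Theta_1,\dots,\Theta_M$.

**Definition.** $\mathcal B_i$ is *valid* on $z_1,\dots,z_T$ if, for every $n$ and every fixed subsequence of length $n$, a fresh run of $\mathcal B_i$ on that subsequence has regret at most $R(n)$ to each $\theta\in\Theta_i$.

**Example.** Suppose $\mathcal B_i$ has regret at most $R(n)$ on $(\mathcal Z_i,\Theta_i)$ for all $n$. Then it is valid on every sequence from $\mathcal Z_i$. The sets $\mathcal Z_i$ may differ, so the definition covers selection among loss structures as well as among decision sets. We assume nothing about algorithms that are not valid.

An algorithm is a map from a random seed, its past observations and the current side information to a decision. Our master keeps independent copies of the base algorithms, and it may ask a copy for a suggestion without updating it. It plays only suggested decisions, and a copy is only ever given the true loss of its own suggestion.

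The master knows $T$, $\kappa$ and $\alpha$. We assume $T\ge16$. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide absolute constants and fixed powers of $\log T$. The rate that governs our problem is

$$\Psi=T\Big(\frac{M\kappa}{T}\Big)^{\alpha}+T\Big(\frac{M\kappa^2}{T^2}\Big)^{\frac{\alpha}{2+\alpha}}.$$

For $R(n)=\sqrt n$, this is $\sqrt{MT}+M^{1/5}T^{3/5}$.

## 3 Hardness and Algorithm

### 3.1 Hardness for Every Algorithm

The following result is proved in Appendix A.

**Theorem 2.** *Let $M\ge2$ and $T\ge M\kappa$. There are finite sets $\mathcal Z,\Theta_1,\dots,\Theta_M$ such that:*

1. *each problem $(\mathcal Z,\Theta_i)$ has an algorithm with regret at most $R(n)$ for all $n$;*
2. *every algorithm for $(\mathcal Z,\bigcup_i\Theta_i)$ has regret $\Omega(\Psi)$ at horizon $T$.*

In the construction, the best fixed decision has a small advantage and is essentially impossible to guess. A base algorithm matches that advantage in expectation. With small probability it sees a signal, pays for a long search, and then does much better than every fixed decision.

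In other environments the signal is common and the search is fruitless. This does not hurt the base algorithm, because all of its fixed decisions are poor there. It does hurt a learner who must also compete with a safe arm.

It is instructive to see where the usual argument stops. An algorithm is *stable* with bound $\mathcal R$ and exponent $\beta\le1$ if, under importance-weighted feedback with arbitrary probabilities $p_t$, its regret is at most $\mathbb E[(\max_t1/p_t)^\beta]\,\mathcal R(T)$.

Suppose the $p_t$ are revealed and are known in advance to be at least $1/\rho$. By discarding feedback at random, we can make the retained rounds an i.i.d. sample of rate $1/\rho$. The suggestions of any valid algorithm then have regret at most $\rho R(T/\rho)=\rho^\alpha R(T)$. This is the weak stability condition of Agarwal et al. (2017, Appendix D).

To handle an unknown $\rho$, one restarts the algorithm whenever $\rho$ doubles. But $\rho$ doubles when the algorithm has been doing badly, and a bound at fixed times need not hold at such times. Corollary 4 below shows that this step cannot be carried out without a further assumption.

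### 3.2 Our Algorithm

Fix a *baseline*, meaning a sequence of suggestions that we wish to improve. Track the cumulative loss of a copy of $\mathcal B_i$ minus that of the baseline. Let $H$ be the maximum of this path, and let $D$ be its fall from the maximum to the end.

Keeping the copy alive costs at most $H$. Switching from the baseline to the copy at the right time earns $D$. If the baseline has large regret and $\mathcal B_i$ is valid, the expected endpoint is negative, so

$$\mathbb E D>\mathbb E H.$$

This inequality involves no stopping time.

The difficulty is that $\mathbb ED$ may come from rare paths that first rise very high. We therefore run about $v$ copies on one shared budget, with probability about $1/v$. For rare paths this preserves the expected gain, while it divides the chance of wasting the budget by $v$.

If a copy needs $n$ training rounds, then only about $T/n$ copies fit, and one rise can cost $n$. This leaves a cost of $n^2/T$ per base algorithm. For $n=\epsilon^{-2}$, balancing $Mn^2/T$ with $\epsilon T$ gives $M^{1/5}T^{3/5}$.

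Set

$$\Lambda=\log_2T,\qquad \gamma=\frac1{400\Lambda^4},\qquad n_\delta=30\,\kappa\,\delta^{-1/\alpha}\ln T .$$

A layer receives rounds one at a time, each with a baseline suggestion $b_t$. It either plays the round or passes it on.

**Algorithm 1: Layer$(\epsilon)$**

*Initialization.*

1. Draw $\delta$ uniformly from the powers of two in $[\epsilon,1]$. Set
$$n=n_\delta,\quad q=n/T,\quad u=\delta n,\quad m=\lfloor T/(4n)\rfloor,\quad \mu=40+8/(m\delta).$$
2. Draw $v$ and $c$ independently and uniformly from the powers of two in $[1/4,m/2]$ and $[1,2/\delta]$, respectively. Set $w=1/(4cv)$ and $B=\mu cvu$.
3. Draw a set $I\subseteq[M]$ of size at most $\lceil Mw\rceil$ that contains each index with probability $w$.
4. Create $m$ *lanes*. Independently for each lane, make each $i\in I$ its owner with probability $v/m$, and otherwise leave it unowned. An owned lane $j$ holds a fresh copy of its owner and a score $Y^j=0$.

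*On each round.*

5. Each owned lane $j$ has a suggestion $a^j_t$. This is the suggestion of its copy, or $b_t$ if its owner has been halted.
6. Draw at most one tag, giving probability $q$ to each of the $2m$ tags $(j,+)$ and $(j,-)$. The round is *reserved* if the tag names an owned lane, and *free* otherwise.
7. On a reserved round, play $b_t$ if the owner has been halted. Otherwise:
   - for $(j,+)$, play $a^j_t$, give the loss to the copy, and add it to $Y^j$;
   - for $(j,-)$, play $b_t$ and subtract its loss from $Y^j$;
   - halt the owner if the running maxima of its lanes' scores now sum to more than $B$.
8. On a free round, let the *selector* draw a suggestion $b'_t$. With probability $\xi=32M\ln T/(\gamma^2\epsilon^2T)$, play $b'_t$ and update the selector. Otherwise pass the round on with baseline $b'_t$.

The selector is EXP4 (Auer et al., 2002) with label-efficient sampling (Cesa-Bianchi et al., 2005). Its $K$ arms are the baseline and the owned lanes. One expert always follows the baseline. For each owned lane $j$ and each $0\le s\le T$, another expert follows the baseline for the layer's first $s$ rounds and lane $j$ afterwards. An observed loss is divided by $\xi$ times the probability of the chosen arm. The learning rate is $2\sqrt{\xi\ln T/(KT)}$.

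**Algorithm 2: Cascade**

Set

$$\epsilon_\ell=(1-\gamma/2)^{\ell-1},\qquad \epsilon_*=\max\Big\{\Big(\frac{60M\kappa\ln T}{\gamma^2T}\Big)^{\alpha},\ \Big(\frac{M\kappa^2}{T^2}\Big)^{\frac\alpha{2+\alpha}}\Big\}.$$

Run Layer$(\epsilon_1)$, Layer$(\epsilon_2),\dots$ in series with independent randomness, including every $\ell$ with $\epsilon_\ell\ge\epsilon_*$. The first baseline is supplied by an untrained copy of $\mathcal B_1$. If a round passes through all the layers, play its final baseline suggestion.

## 4 Main Results

**Theorem 3.** *On every fixed sequence of $T$ rounds, for every valid $\mathcal B_i$ and every $\theta\in\Theta_i$, Cascade satisfies*

$$\mathbb E\Big[\sum_{t=1}^T f_t(\theta_t)-f_t(\theta)\Big]=\tilde O(\Psi).$$

The proof is in Appendix B. By Theorem 2, the bound is optimal in $M$, $\kappa$ and $T$ for every $\alpha$, up to logarithmic factors.

The first term of $\Psi$ equals $M\,R(T/M)$ and is the cost of sharing the rounds among $M$ learners. The second term is the price of dropping stability. For $R(n)=\sqrt n$, it dominates exactly when $M<T^{1/3}$.

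The separation also holds for one fixed problem at all horizons.

**Corollary 4.** *There is a countable problem $(\mathcal Z,\Theta_1)$ with the following properties.*

1. *One algorithm has regret at most $\sqrt n$ for all $n$.*
2. *After adding an arm whose loss is always $1/2$, the minimax regret is $\tilde\Theta(T^{3/5})$.*
3. *Every algorithm for $(\mathcal Z,\Theta_1)$ that is stable on all fixed sequences with bound $\mathcal R$ has $\mathcal R(T)=\tilde\Omega(T^{3/5})$.*

*Proof.* For each $T$, take the problem of Appendix A.3 with $M=2$, $\kappa=1$ and $\alpha=1/2$. Its second decision set is one arm of loss $1/2$. Form the disjoint union of these problems, keeping that arm common to all of them. Side information names the component, and decisions from other components have loss $1$.

Running a separate base algorithm in each component proves the first claim. Decisions from other components give maximal loss and no information, so the lower bound of Appendix A.5 still applies. Together with Theorem 3, this proves the second claim.

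Agarwal et al. (2017, Section 4) show that $M$ algorithms that are stable with bound $\mathcal R$ can be combined with regret $\tilde O(\sqrt{MT}+M\mathcal R(T))$. Always playing the constant arm is stable, so the third claim follows from the second. ∎

## 5 Other Forms of Guarantee

The proofs for this section are in Appendix C.

### 5.1 Bayesian Regret

A *prior* is a distribution over i.i.d. environments. Bayesian regret is the expected regret to the best decision for the environment drawn.

Particular algorithms can accommodate several priors, notably Thompson Sampling (Agarwal et al., 2017; Hong et al., 2022). For arbitrary Bayesian guarantees, forced exploration in the style of Maillard and Munos (2011) turns out to be optimal.

**Theorem 5.** *Let $M\ge2$, $T\ge M\kappa$ and $\epsilon=(M\kappa/T)^{\alpha/(1+\alpha)}$. Suppose each $\mathcal B_i$ has Bayesian regret at most $R(n)$ under a prior $\mathcal P_i$, for all $n$. Then one master has Bayesian regret $O(\epsilon T)$ under every $\mathcal P_i$.*

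*Conversely, there are such priors, on an ordinary multi-armed bandit with deterministic losses in $\{0,\frac12,1\}$, for which every algorithm has Bayesian regret $\Omega(\epsilon T)$ under some $\mathcal P_i$.*

In particular, two priors that each admit Bayesian regret $\sqrt n$ can have an equal mixture whose optimal Bayesian regret is $\Omega(T^{2/3})$.

### 5.2 Regret in Hindsight

An adaptive adversary chooses each round after seeing the learner's earlier decisions. The *regret in hindsight* is

$$\mathbb E\Big[\max_\theta\sum_t f_t(\theta_t)-f_t(\theta)\Big].$$

For this notion, no sublinear rate is possible in general.

**Theorem 6.** *For every $T$ there is a finite problem with the following properties.*

1. *One algorithm has regret in hindsight at most $\sqrt n$, for all $n$ and all adaptive adversaries. Its realized regret is $O(\sqrt{n\ln(2/\beta)})$ with probability at least $1-\beta$.*
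2. *After adding an arm whose loss is always $1/2$, every algorithm has regret in hindsight $\Omega(T)$ against some adaptive adversary.*

## 6 Conclusion and Open Problems

We have determined the cost of combining bandit algorithms under three standard guarantees, without any stability assumption. In all three cases the union can be polynomially harder than its parts. Stability is therefore a real restriction on a problem, beyond being a property of a particular algorithm.

The hard instances for the $T^{3/5}$ and linear lower bounds use side information, large decision sets and exact loss values. It is open what the optimal rates are when feedback is noisy or binary. Hanneke and Wang (2026) characterize learnability in a noisy adversarial model, which may be a starting point.

Two further questions are to remove the logarithmic factors in Theorem 3, which we have not tried to optimize, and to treat base algorithms with unequal regret bounds.

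## Appendix A. Proof of Theorem 2

We give one construction for each term of $\Psi$ and use the one whose term is larger.

### A.1 The First Term

Let $\epsilon=(M\kappa/T)^\alpha$, so that $a=\kappa\epsilon^{-1/\alpha}=T/M$. Take disjoint sets $\Theta_i$ of $\lceil2a\rceil$ arms each. In every round, one arm of the union has loss $0$ and all others have loss $c_0\epsilon$.

Tsallis-INF has regret $O(\sqrt{kn})$ on $k$ arms for all $n$ (Zimmert and Seldin, 2021). After rescaling the losses, its regret on $\Theta_i$ is $O(c_0\epsilon\min\{n,\sqrt{an}\})$. By (1), this is at most $R(n)$ for a small absolute constant $c_0$.

The union has at least $2T$ arms. If the good arm is fixed and uniformly random, any learner misses it throughout with probability at least $1/2$. Its regret is therefore at least $c_0\epsilon T/2$.

### A.2 Betting Problems

The remaining construction shares a template with Theorem 6. We use gains $g\in[-1,1]$, corresponding to losses $(1-g)/2$. The *safe arm* has gain $0$. Fix $\Delta=1/30$ and $0<\eta\le\Delta/2$.

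In a *betting problem*, each round has a *stamp*, which is part of the side information, and a hidden label $y\in\{\pm1\}$. There are two kinds of decisions.

- A **bet** consists of a stamp, a sign $\sigma$ and a *query*. If its stamp differs from that of the round, its gain is $-1$. Otherwise its gain is $\Delta\sigma y$ minus a penalty in $[0,\Delta/4]$ determined by the round and the query. There is always a null query with penalty $0$.
- A **target** is a set $C$ of rounds in which equal stamps have equal labels. Its gain is $\eta$ on rounds in $C$ and $-1$ on all others.

The gain of a correctly stamped bet reveals both the label and the penalty. It lies in $[-5\Delta/4,\Delta]$.

**Lemma 7.** *Consider a decision set consisting of some targets and all bets with queries from a given set. Suppose a strategy for sequences with distinct stamps makes only correctly stamped bets. Suppose also that, for every target $C$, its expected gain on $n$ rounds, of which $b$ lie outside $C$, is at least*

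$$\eta n-20\Delta b-r(n),$$

*where $r$ is nondecreasing. Then some algorithm has regret at most $\max\{r(n),\sqrt n\}$ on all sequences, for all $n$.*

*Proof.* Use the given strategy on the first occurrence of each stamp. When a stamp has already occurred $k\ge1$ times, let $S_k$ be the sum of those $k$ labels. Make a correctly stamped bet with the null query and a random sign whose mean $\zeta_k$ is $S_k/\sqrt k$ clipped to $[-1,1]$.

*Regret to a bet.* Rounds with other stamps contribute no positive regret. Suppose the bet's stamp occurs $n'\ge1$ times, with labels $y_1,\dots,y_{n'}$. Define

$$\Phi_k(s)=\max_{|\zeta|\le1}\big(\zeta s-\sqrt k\,\zeta^2/2\big).$$

This is nonincreasing in $k$. Its derivative is $k^{-1/2}$-Lipschitz and equals $\zeta_k$ at $S_k$. Hence

$$\Phi_{k+1}(S_{k+1})\le\Phi_k(S_k)+\zeta_ky_{k+1}+\frac1{2\sqrt k}.$$

Summing gives $\sum_{k<n'}\zeta_ky_{k+1}\ge|S_{n'}|-2\sqrt{n'}$. The fixed bet gains at most $\Delta|S_{n'}|$ on these rounds, and the learner loses at most $5\Delta/4$ on the first of them. The regret is at most $4\Delta\sqrt n\le\sqrt n$.

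*Regret to a target $C$.* Let $b_x$ be the number of rounds with stamp $x$ outside $C$. Call the $(k+1)$-st occurrence of $x$, for $k\ge1$, *spoiled* if it lies outside $C$ or if $k<4b_x$. At most $5b_x$ occurrences are spoiled, and each gains at least $-\Delta\ge\eta-2\Delta$.

On an unspoiled occurrence with label $y$, we have $yS_k\ge k-2b_x\ge k/2$. Its expected gain is thus at least $\Delta/2\ge\eta$.

Adding the first occurrences, and writing $b=\sum_xb_x$, the total expected gain is at least

$$\eta n-30\Delta b-r(n)=\eta n-b-r(n).$$

The target gains at most $\eta n-b$. ∎

### A.3 The Construction

Let

$$\epsilon_0=(M\kappa^2/T^2)^{\alpha/(2+\alpha)}\le1,\qquad a=\kappa\epsilon_0^{-1/\alpha}\ge1,$$

so that $Ma^2/T=\epsilon_0T$. Set

$$\epsilon=\frac1{\lceil1/\epsilon_0\rceil},\qquad A=\lceil a/2\rceil,\qquad W=A/\epsilon,\qquad\eta=\epsilon\Delta/6 .$$

Then $\epsilon_0/2\le\epsilon\le\epsilon_0$ and $A\le a$. Also $A\le T/2$, because $a\le T/\sqrt2$ and $T\ge16$.

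There are $M-1$ groups of *doors*, each indexed by $\mathbb Z_W$. Each door has *drawers* indexed by $\mathbb Z_A$. A *state* $\omega$ specifies:

- labels $y\in\{\pm1\}^T$;
- for each group $i<M$, a set $L_i$ of at most $1/\epsilon$ *lit* doors;
- possibly a *treasure* $(i,d,r,p)$, where $L_i=\{d\}$, $r$ is a drawer, and $p\in[24T/\epsilon]$ is a password.

A round is a pair $(t,\omega)$ with $t\in[T]$. Its side information is the stamp $t$, and its label is $y_t$. The set $\mathcal Z$ contains all such pairs, so the state may change from round to round.

A query $(i,d,r)$ has penalty $0$ if $d\notin L_i$. At the location of the treasure, its penalty is a number in $(\Delta/8,\Delta/4]$ that identifies $\omega$. In all other cases its penalty is $\Delta/8$.

For $i<M$, the set $\Theta_i$ contains all bets whose query is null or in group $i$. It also contains the target $C_\omega=\{(t,\omega):t\in[T]\}$ for each state $\omega$ with a treasure in group $i$. Finally, $\Theta_M$ consists of the safe arm.

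### A.4 Each Problem Is Easy

There is nothing to prove for $\Theta_M$. Fix $i<M$. On a sequence with distinct stamps, work in blocks of $3A$ rounds. At the start of each block, draw $d_0\in\mathbb Z_W$ and $r_0\in\mathbb Z_A$ uniformly.

1. In the first $A$ rounds, query drawer $0$ of doors $d_0+1,\dots,d_0+A$ in group $i$. Record the first door with nonzero penalty.
2. If a door was recorded, use the next $A$ rounds to query its drawers $r_0+1,\dots,r_0+A$. Record the first state identified in these rounds.
3. If a state was recorded, bet on its labels in the last $A$ rounds.

All other signs are uniformly random, and all other queries are null.

Fix a target $C_\omega\in\Theta_i$, and suppose first that the whole block has state $\omega$. The lit door is found with probability $A/W=\epsilon$. In that case the strategy identifies $\omega$, pays at most $(A+1)\Delta/4\le A\Delta/2$ in penalties, and then gains $A\Delta$. Its expected gain is therefore at least $\epsilon A\Delta/2=3A\eta$. An incomplete block of length $k$ has expected gain at least $-\epsilon k\Delta/4\ge\eta k-\epsilon k\Delta/2$.

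Now suppose that $b$ rounds of the block have other states. Couple the block with one that has the same stamps and state $\omega$ throughout. A round with state $\omega'\ne\omega$ *interferes* if:

- it is in phase 1 and its door is lit under $\omega$ or $\omega'$; or
- it is in phase 2 and its drawer index is the treasure drawer of $\omega$ or $\omega'$.

Each such round interferes with probability at most $2/A$. Without interference, the strategy makes the same decisions in both blocks. The expected gains therefore differ by at most

$$\frac{9\Delta}4\Big(b+\frac{2b}A\cdot3A\Big)\le16\Delta b .$$

Only the last block can be incomplete, so Lemma 7 applies with $r(n)=\epsilon\min\{n,A\}$. By (1), the resulting regret is at most $R(n)$.

### A.5 The Union Is Hard

Fix any learner. Present the stamps $1,\dots,T$ in order, with one random state throughout. The labels are independent and uniform. We use two distributions for the rest of the state.

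- Under $\mathbb P_0$ there is no treasure. Each door is lit independently with probability $1/(2T)$. Any $L_i$ with more than $1/\epsilon$ elements is then replaced by the empty set.
- Under $\mathbb P_1$ the treasure $(i,d,r,p)$ is uniform and $L_i=\{d\}$. The other lit sets are drawn as under $\mathbb P_0$.

Only correctly stamped bets count as queries below. Let $V$ be the expected number of queries to lit doors under $\mathbb P_0$. Under $\mathbb P_0$, each label is independent of the learner's decision in that round. Its expected gain is therefore at most $-\Delta V/8$, while the safe arm gains $0$.

Fix a group $i$ and a door $d$. Condition on the learner's seed, the labels and the lit sets of the other groups. Consider the *reference run*, in which $L_i=\{d\}$ and there is no treasure. Let $N_{i,d}$ be its number of queries to that door.

The run under $\mathbb P_0$ equals the reference run if $d\in L_i$ and none of the at most $T$ other doors of group $i$ queried in the reference run is lit. Before truncation, one of those doors is lit with probability at most $1/2$. By Markov's inequality, at least $1/\epsilon$ doors other than $d$ are lit with probability at most $\epsilon W/(2T)\le1/4$. The required event thus has probability at least $\frac1{2T}\cdot\frac14$. Summing over all doors gives

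$$V\ge\frac1{8T}\sum_{i,d}\mathbb EN_{i,d}. \tag{2}$$

Under $\mathbb P_1$, let $\tau$ be the first time that the learner queries the treasure or plays a target with password $p$. Its decisions up to time $\tau$ are those of the reference run, which does not depend on $(r,p)$. By (2),

$$\mathbb P_1(\tau\le T)\le\frac\epsilon{24}+\frac{\sum_{i,d}\mathbb EN_{i,d}}{(M-1)WA}\le\frac\epsilon{24}+\frac{8\epsilon TV}{(M-1)A^2}. \tag{3}$$

The event $\{\tau\ge t\}$ and the reference decision at time $t$ are jointly independent of $y_t$. Bets up to time $\tau$ therefore have nonpositive expected gain. Targets played before $\tau$ gain $-1$, and no decision ever gains more than $\Delta$. The learner's expected gain under $\mathbb P_1$ is thus at most $\Delta T\,\mathbb P_1(\tau\le T)$.

If $V\le(M-1)A^2/(192T)$, then (3) bounds this gain by $\Delta\epsilon T/12=\eta T/2$. The true target gains $\eta T$, so the regret is $\Omega(\epsilon_0T)$. Otherwise, the regret under $\mathbb P_0$ is $\Omega(MA^2/T)=\Omega(\epsilon_0T)$.

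In either case, some fixed sequence gives regret $\Omega(\epsilon_0T)$, which is the second term of $\Psi$. ∎

## Appendix B. Proof of Theorem 3

We first check the parameters. Every layer has $\epsilon_*\le\epsilon\le1$, and hence

$$2Mn_\epsilon\le\gamma^2T. \tag{4}$$

Since $n_\epsilon\ge30\epsilon^{-2}\ln T$, it follows that

$$\xi\le\frac{2Mn_\epsilon}{\gamma^2T}\le1,\qquad\gamma\epsilon T\ge2,\qquad m\ge\max\Big\{2M,\frac T{8n}\Big\}.$$

The grids for $\delta$, $v$ and $c$ each have at most $\Lambda$ points. Step 4 of Algorithm 1 is well defined because $|I|v\le Mwv+v\le M/4+m/2\le m$.

### B.1 Sharing a Budget

**Lemma 8.** *Let $(H_j,D_j)$, $j\in[m]$, be independent pairs of bounded nonnegative random variables with*

$$H_j\le2/\delta,\qquad \mathbb ED_j\ge\mathbb EH_j+1.$$

*There are $v$ and $c$ in the grids of Algorithm 1 with the following property. If $J$ contains each $j$ with probability $v/m$, independently of everything else, then*

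$$\mathbb E\Big[\mathbf 1\Big\{\sum_{j\in J}H_j\le\mu cv\Big\}\max_{j\in J}D_j\Big]\ge\frac{cv}{2\Lambda},$$

*where an empty maximum is $0$.*

*Proof.* Let $(H,D)$ be the pair at a uniformly random index. Let $c$ be the largest power of two not exceeding $\mathbb EH+1$. Then $1\le c\le2/\delta$, $\mathbb EH\le2c$ and $\mathbb ED\ge c$.

Partition the range of $H$ into the intervals $[0,1],(1,2],(2,4],\dots$, of which there are at most $\Lambda$. One of them, say $E$ with right endpoint $h\le2/\delta$, satisfies

$$\mathbb E[D\,\mathbf 1\{H\in E\}]\ge c/\Lambda .$$

Put $p=\mathbb P(H\in E)>0$. Then $hp\le4c$: this is immediate if $h=1$, and follows from $\mathbb EH\le2c$ otherwise.

Let $v$ be the largest power of two not exceeding $\min\{1/(4p),m/2\}$. Either $v\ge1/(8p)$, which gives $h\le32cv$, or $v\ge m/4$, which gives $h\le8v/(m\delta)$. In both cases,

$$h+8cv\le\mu cv .$$

Let $F_j$ be the event that:

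1. $j\in J$ and $H_j\in E$;
2. no other $k\in J$ has $H_k\in E$;
3. $\sum_{k\in J\setminus\{j\}}H_k\le8cv$.

These events are disjoint, and each implies $\sum_{k\in J}H_k\le\mu cv$. Conditions 2 and 3 are independent of $(H_j,D_j,\mathbf 1\{j\in J\})$. By a union bound and Markov's inequality, one of them fails with probability at most $vp+2cv/(8cv)\le1/2$. The expectation in the lemma is therefore at least

$$\sum_j\mathbb E[D_j\mathbf 1_{F_j}]\ge\frac v2\,\mathbb E[D\,\mathbf 1\{H\in E\}]\ge\frac{cv}{2\Lambda}.\qquad∎$$

### B.2 One Layer

Fix a valid $\mathcal B_i$ and $\theta\in\Theta_i$. No layer is affected by later layers. Conditioning on the earlier layers therefore fixes the input of the current one: a subsequence of the rounds, which we renumber $1,\dots,N$, with baseline suggestions $b_t$. All expectations in this subsection are conditional on that input. Define

$$G=\sum_{t\le N}\big(f_t(b_t)-f_t(\theta)\big).$$

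Given the initialization, each round is reserved with probability $Q=2q(K-1)\le1/2$. The expected number of owned lanes, given $(\delta,v,c)$, is $Mwv\le M/4$. Thus

$$\mathbb EK\le2M,\qquad\bar Q:=\mathbb EQ\le\frac{Mn_\epsilon}{2T}. \tag{5}$$

The number $\bar Q$ does not depend on the input.

**Lemma 9.** *The expected regret on reserved rounds is at most*

$$\bar QG+11M\epsilon n_\epsilon+16Mn_\epsilon^2/T.$$

*Proof.* The baseline has expected regret $\bar QG$ on these rounds. It remains to bound the excess loss over the baseline.

Condition on the initialization and fix an owner. Whether it has been halted is determined before the current tag is drawn, and the tags $(j,+)$ and $(j,-)$ are equally likely. The expected excess loss on its lanes therefore equals the expected sum of their final scores. This sum is at most $B+1$, because at most one score changes per round, by at most $1$.

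Given $(\delta,v,c)$, the total expected excess is thus at most

$$Mw(B+1)\le M(10u+2n/m+1)\le M(11\delta n_\delta+16n_\delta^2/T).$$

Both $\delta n_\delta$ and $n_\delta$ decrease in $\delta$, and $\delta\ge\epsilon$. ∎

Let $\Gamma\ge0$ be the amount by which the selector's best expert beats the baseline on the free rounds.

**Lemma 10.** $\mathbb E\Gamma\ge\gamma(G-12\epsilon T)-1$.

*Proof.* We may assume $G\ge12\epsilon T$. With probability at least $1/\Lambda$, the layer draws the value of $\delta$ for which

$$6\delta T\le G<12\delta T.$$

Condition on this value, so that $qG\ge6u$.

We use Freedman's inequality (1975) in the following form. Let $Z_t$ be a martingale starting at $0$, with increments of absolute value at most $2$ and total conditional variance at most $3n$. Then

$$\mathbb P\big(\max_t|Z_t|>u\big)\le2\exp\Big(-\frac{u^2}{6n+4u/3}\Big)\le2T^{-4}. \tag{6}$$

The last step uses $u=\delta n\le n$ and $\delta^2n\ge30\ln T$.

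*Step 1: scores without halting.* For every lane $j$, imagine an independent copy of $\mathcal B_i$ that is trained on the $(j,+)$ rounds and is never halted. If $i$ owns the lane, take this to be the real copy until halting. In this proof, $a^j_t$ and $Y^j_t$ refer to these copies. Set

$$H^j=\max_{0\le t\le N}Y^j_t,\qquad D^j=(H^j-Y^j_N-2u)^+ .$$

The final score $Y_N^j$ is the copy's realized regret to $\theta$ on its training rounds, plus

$$U_j=\sum_{t\text{ tagged }(j,+)}f_t(\theta)-\sum_{t\text{ tagged }(j,-)}f_t(b_t).$$

Note that $\mathbb EU_j=-qG$. Call the tags *good* if every lane has at most $2n$ training rounds and $U_j\le-qG+u$. By (6), the tags are good with probability at least $1-4mT^{-4}\ge1/2$.

Condition on good tags. Each copy now faces a fixed subsequence, so validity gives

$$\mathbb EY^j_N\le R(2n)-qG+u\le2u-6u+u=-3u .$$

Hence $\mathbb ED^j\ge\mathbb EH^j+u$. Also $H^j\le2n=2u/\delta$. The pairs $(H^j,D^j)$ depend on separate seeds, so they are independent of each other and of $v$, $c$ and the owners.

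*Step 2: a surviving fall.* Let $J$ be the set of lanes owned by $i$, and define

$$\Xi=\mathbf 1\Big\{\sum_{j\in J}H^j\le B\Big\}\max_{j\in J}D^j .$$

Apply Lemma 8 to the pairs $(H^j/u,D^j/u)$. The values $(v,c)$ that it provides are drawn with probability at least $\Lambda^{-2}$, and then $i\in I$ with probability $1/(4cv)$. Including the probability of good tags,

$$\mathbb E[\Xi\mid\delta]\ge\frac12\cdot\frac1{\Lambda^2}\cdot\frac1{4cv}\cdot\frac{cvu}{2\Lambda}=\frac u{16\Lambda^3}. \tag{7}$$

*Step 3: transfer to the free rounds.* Now condition on the initialization and the seeds, leaving the tags random. For $j\in J$, define

$$X^j_t=\sum_{s\le t,\ s\text{ free}}\big(f_s(a^j_s)-f_s(b_s)\big),\qquad Z^j_t=Y^j_t-\frac q{1-Q}X^j_t .$$

The suggestion $a^j_t$ is determined before the tag of round $t$ is drawn. Thus $Z^j$ is a martingale. Its increments have absolute value at most $1$ and conditional variance at most $2q+q^2/(1-Q)\le3q$.

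By (6), with probability at least $1-T^{-3}$ we have $|Z^j_t|\le u$ for all $j\in J$ and all $t$. On this event, whenever $D^j>0$,

$$\max_s\big(X^j_s-X^j_N\big)\ge\frac{1-Q}q\,D^j\ge\frac{D^j}{2q}.$$

If $\Xi>0$, then $i$ is never halted, so the left side is the advantage of one of the selector's experts. Hence $\Gamma\ge\Xi/(2q)$ on this event.

We always have $\Xi/(2q)\le T^2$. Using (7) and $u/q=\delta T$, and including the probability of drawing $\delta$, we conclude that

$$\mathbb E\Gamma\ge\frac{\delta T}{32\Lambda^4}-1\ge\frac G{384\Lambda^4}-1\ge\gamma G-1.\qquad∎$$

Let $G'=\sum_{t\text{ free}}(f_t(b'_t)-f_t(\theta))$ be the realized regret of the selector's suggestions.

**Lemma 11.** $\mathbb EG'\le(1-\bar Q-\gamma)G+13\gamma\epsilon T$.

*Proof.* The selector does not affect the lanes. Condition on everything except its randomness, so that its rounds and the losses of its arms are fixed.

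It has at most $T^2$ experts. Its loss estimates are nonnegative and unbiased, and their expected second moment under the current expert weights is at most $K/\xi$. With learning rate $\lambda$, the standard exponential-weights bound therefore gives regret to the best expert at most

$$\frac{2\ln T}\lambda+\frac{\lambda KT}{2\xi}=2\sqrt{KT\ln T/\xi}.$$

By (5) and Jensen's inequality, the expectation of this bound is at most $\gamma\epsilon T/2$. Thus

$$\mathbb EG'\le(1-\bar Q)G-\mathbb E\Gamma+\gamma\epsilon T/2 .$$

Now apply Lemma 10 and $\gamma\epsilon T\ge2$. ∎

### B.3 Combining the Layers

Let $g_\ell$ and $g'_\ell$ be the unconditional expectations of $G$ and $G'$ in layer $\ell$. The coin in Step 8 of Algorithm 1 is independent of the selector's current suggestion. The rounds that the selector plays therefore have expected regret $\xi g'_\ell$, and those it passes on have expected baseline regret $g_{\ell+1}=(1-\xi)g'_\ell$.

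We claim that $g_\ell\le26\epsilon_\ell T$ for every $\ell$. This is clear for $\ell=1$. The bound of Lemma 11 is affine in $G$, with slope in $[0,1-\gamma]$, and it holds for negative $G$ as well. Taking expectations gives

$$g'_\ell\le26(1-\gamma)\epsilon_\ell T+13\gamma\epsilon_\ell T=26\epsilon_{\ell+1}T,$$

which proves the claim. In particular, the rounds that pass through all the layers contribute at most $26\epsilon_*T$. This also covers the case $\epsilon_*>1$, in which there are no layers.

By Lemma 9, (5) and the bound on $\xi$, the rounds played by a layer with parameter $\epsilon$ contribute at most

$$24M\epsilon n_\epsilon+\frac{16Mn_\epsilon^2}T+\frac{52M\epsilon n_\epsilon}{\gamma^2}.$$

Each term decreases in $\epsilon$, so we may replace $\epsilon$ by $\epsilon_*$. The first and third terms are then $O(\epsilon_*T)$ by (4). The second is $O(\epsilon_*T\ln^2T)$, because $\epsilon_*^{1+2/\alpha}\ge M\kappa^2/T^2$.

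There are $O(\gamma^{-1}\ln T)$ layers. The total regret is therefore $\tilde O(\epsilon_*T)=\tilde O(\Psi)$. ∎

## Appendix C. Omitted Details for Section 5

### C.1 Proof of Theorem 5

Let $a=\kappa\epsilon^{-1/\alpha}\ge1$, so that $Ma=\epsilon T$.

*Upper bound.* Keep one copy of each base algorithm. Independently assign each round to train copy $i$ with probability $q=a/T$, for each $i$. On the remaining rounds, run Tsallis-INF over the $M$ suggestions. The training rounds cost at most $MqT=\epsilon T$.

Under $\mathcal P_i$, the expected regret of copy $i$ on its training rounds is at most $R(qT)=\epsilon qT$, by concavity of $R$. Its suggestion in a round is independent of that round's assignment. Its suggestions therefore have expected regret at most $(1-Mq)\epsilon T$ on the remaining rounds. Tsallis-INF adds $O(\sqrt{MT})=O(\epsilon T)$.

*Lower bound.* Take a default arm and $M-1$ groups of $A=\lfloor a\rfloor$ arms. Arms not mentioned below have loss $1$.

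- Under $\mathcal P_M$, the default arm has loss $1/2$.
- Under $\mathcal P_i$ for $i<M$, the default arm has loss $0$ with probability $1-\epsilon$. Otherwise it has loss $1/2$, and a uniformly random arm of group $i$ has loss $0$.

Algorithm $\mathcal B_M$ always plays the default arm. For $i<M$, algorithm $\mathcal B_i$ tries the default arm, scans group $i$ if necessary, and keeps the first arm of loss $0$. By (1), its Bayesian regret is at most $\epsilon\min\{n,A\}\le R(n)$.

Suppose a learner tries $V$ distinct non-default arms in expectation under $\mathcal P_M$. If $V\ge(M-1)A/2$, its regret there is $\Omega(\epsilon T)$.

Otherwise, it tries fewer than half the arms of some group $i$ in expectation. In the rare case of $\mathcal P_i$, it behaves as under $\mathcal P_M$ until it finds the good arm. It therefore misses that arm with probability at least $1/2$, and its Bayesian regret is at least $\epsilon T/4$. ∎

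### C.2 Proof of Theorem 6

We use a betting problem with $\eta=\Delta/2$. A round is a tuple $(t,y,\phi,\psi)$ consisting of a stamp $t\in[T]$, a label $y$, and two tables $\phi,\psi\in\{\pm1\}^T$. The side information is $(t,\phi)$. There is one non-null query, *read*, whose penalty lies in $[\Delta/8,\Delta/4]$ and identifies $\psi$.

Two rounds $(t,y,\phi,\psi)$ and $(t',y',\phi',\psi')$ are *compatible* if $t\ne t'$ and

$$y=\phi(t')\,\psi'(t),\qquad y'=\phi'(t)\,\psi(t').$$

The targets are all sets of pairwise compatible rounds.

*The problem is easy.* On a sequence with distinct stamps, read in every round. Bet $+1$ in the first round, and afterwards bet $\phi(t')\psi'(t)$, where primes refer to the preceding round. This bet is correct whenever both rounds lie in a common target.

If $b$ rounds lie outside a given target, there are at most $2b+1$ mistakes. The gain is thus at least $\frac34\Delta n-2\Delta(2b+1)$, and Lemma 7 applies with $r(n)=2\Delta$.

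In the resulting algorithm, the query and the conditional mean of the sign are deterministic functions of the earlier rounds and the current side information. Lemma 7 therefore bounds by $\sqrt n$, on every sequence, the regret computed with each sign replaced by its conditional mean. Against an adaptive adversary, the realized regret differs from this quantity by one martingale with bounded increments, which is the same for all comparators. Taking expectations, or applying Azuma's inequality, proves the first claim.

*Adding the safe arm.* Call a round *quiet* if the learner plays the safe arm or a correctly stamped bet with the null query. At time $t$, the adversary uses stamp $t$ and a fresh uniform label $y_t$. It chooses the tables as follows:

- $\psi_t(s)=y_s$ for $s\le t$, and the entries $\psi_t(s)$ for $s>t$ are fresh uniform signs;
- $\phi_t(s)=y_t\psi_s(t)$ for each earlier quiet round $s$, and $\phi_t(s)=1$ for all other $s$.

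If $s<t$ are both quiet, then $y_t=\phi_t(s)\psi_s(t)$ and $y_s=\phi_s(t)\psi_t(s)$. The quiet rounds therefore form a target.

For quiet $s<t$, the sign $\psi_s(t)$ affects nothing that the learner observes before round $t$. Given the learner's history, these signs are independent and uniform. Hence $y_t$ remains uniform given that history and $\phi_t$.

A quiet decision thus has expected gain $0$. Every other decision has expected gain at most $-\Delta/8$:

- a read pays a penalty of at least $\Delta/8$;
- a wrongly stamped bet gains $-1$;
- a target contains at most one round with stamp $t$, so it contains the current round with probability at most $1/2$.

Let $\lambda T$ be the expected number of rounds that are not quiet. The learner's expected gain is at most $-\lambda\Delta T/8$. The safe arm gains $0$, and the target of quiet rounds has expected gain $(\eta-(1+\eta)\lambda)T$. Measured in gains, the regret in hindsight is at least

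$$T\max\Big\{\frac{\lambda\Delta}8,\ \eta-(1+\eta)\lambda\Big\}\ge\frac{\eta\Delta}{32}\,T,$$

as one sees by considering $\lambda\ge\eta/4$ and $\lambda<\eta/4$ separately. ∎
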